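# Beyond Downward Simulation: Paid Logistic Regression with Limited Payment Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online logistic regression in which the learner pays to reduce feature noise. For a known noise profile, Kim, Jang and Yun (2026) obtain $\widetilde O(\sqrt T)$ regret by starting at the highest payment and repeatedly lowering it. We ask what happens when payments can be raised freely but lowered at most $m$ times. Under squared loss, this restriction is harmless even for $m=0$. Under logistic loss, we show that the minimax regret without cuts is $T\exp(-\Theta(\sqrt{\log T}))$, even when the true parameter is known. For Gaussian noise, we find the exact constant in this exponent when clean features can be bought, and the exact polynomial exponent when they cannot. For every fixed $m\ge1$, the minimax regret is $T^{1/(2-2^{-m})+o(1)}$, so no fixed number of cuts restores the $\sqrt T$ rate.

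## 1 Introduction

Upgrades are often easier to adopt than to withdraw. A clinic that introduces a more accurate test may be unable to return to the old one. A platform that raises its payments to data providers may find it hard to lower them again. Such a decision maker would like to start with cheap measurements and upgrade only when the data show that better ones are worth their price.

We study this problem in the paid logistic regression model of Kim, Jang and Yun (2026). At each round, the learner selects a payment and a linear predictor, observes a noisy feature, and incurs the logistic loss plus a payment penalty. Lower payments add independent noise with a known distribution. We limit the number of *payment cuts*, that is, rounds in which the payment decreases.

Two earlier results are directly relevant. For squared loss, Merlis, Jang and Cesa-Bianchi (2025) use a covariance correction to transfer information between payments in both directions. For logistic loss, Kim et al. (2026) add noise to expensive observations to simulate cheap ones. Both methods achieve $\widetilde O(\sqrt T)$ regret, but the second transfers information only downward. Cheap Gaussian observations still identify the population loss at every payment, so this asymmetry could be an artifact of the method. This raises the following question:

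<p align="center"><em>Can a learner find out what better features are worth before buying them,<br>and if not, how many payment cuts does it need?</em></p>

**Contributions.**

- **Irreversible payments force almost linear regret (Theorems 3 and 4).** Without cuts, the minimax regret over all known profiles is $T\exp(-\Theta(\sqrt{\log T}/(SR)))$. Here $S$ is the parameter radius, $R$ is the sub-Gaussian scale, and the implied constants are universal.

- **Exact exponents for Gaussian noise (Theorems 3 and 4).** Without cuts, the minimax regret is $T\exp(-(\kappa+o(1))\sqrt{\log T})$ if the noise can be removed completely, and $T^{1-\gamma+o(1)}$ if it has a positive floor. The constants $\kappa$ and $\gamma\in(0,1/2)$ are explicit and do not depend on the dimension.

- **The value of each cut (Theorems 7 and 8).** With $m\ge1$ cuts, the minimax exponent is $1/(2-2^{-m})$. One cut gives $2/3$, two give $4/7$, and three give $8/15$.

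**Notation.** Let $\phi_s$ be the density of $\mathcal N(0,s)$, where convolution with $\phi_0$ is the identity. The letter $Z$ denotes an independent standard normal variable. Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ may depend on the model parameters and on fixed auxiliary parameters, but not on the horizon, the sample size or the instance. The same applies to $C$.

## 2 Problem Setting

We use the known-profile setting of Kim et al. (2026). Features $X_t\in\mathbb R^d$ are i.i.d. with an unknown law, and $Y_t\mid X_t\sim\mathrm{Bernoulli}(\mu(X_t^\top\theta^\star))$, where $\mu(z)=1/(1+e^{-z})$ and $\|\theta^\star\|_2\le S$. At round $t$, the learner chooses $c_t\in[0,1]$ and $\nu_t$ with $\|\nu_t\|_2\le S$. It then observes $\widehat X_t=X_t+N_t(c_t)$ and $Y_t$. Given the payment, the noise is centered and independent of $(X_t,Y_t)$ and the past.

Let $\ell(y,z)=\log(1+e^z)-yz$, $\widehat X(c)=X+N(c)$ and $\lambda>0$. The population loss and the regret are
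$$L(c,\nu)=\mathbb E\,\ell(Y,\widehat X(c)^\top\nu)+\lambda c,\qquad \mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(L(c_t,\nu_t)-\inf_{c,\nu}L(c,\nu)\Big).$$

**Assumption 1 (Sub-Gaussian feature and noise).** For known $B>0$ and $R\ge1$, we have $\|\mathbb EX\|_2\le B$. Moreover, $\mathbb Ee^{u^\top V}\le e^{R^2\|u\|_2^2/2}$ for all $u$, both for $V=X-\mathbb EX$ and for every $V=N(c)$.

**Assumption 2 (Ordered additive degradation).** For $c\le c'$, we have $N(c)\overset d=N(c')+\xi_{c,c'}$, where the increment is centered, independent, and has a known law.

Jensen's inequality and the Lipschitz continuity of $\ell$ give
$$L(c',\nu')\le L(c,\nu)+\lambda(c'-c)+(B+2R)\|\nu-\nu'\|_2\qquad(c\le c').\tag{1}$$
In particular, the regret per round is bounded. With $\Lambda(z)=\log(2\cosh(z/2))$, we also have
$$L(c,\nu)=\mathbb E\,\Lambda(\widehat X(c)^\top\nu)-\mathbb E\big[(Y-\tfrac12)\widehat X(0)^\top\nu\big]+\lambda c.\tag{2}$$

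### 2.1 Payment Cuts and Profile Classes

A policy *uses at most $m$ cuts* if $\#\{t:c_{t+1}<c_t\}\le m$ almost surely. For a class $\mathcal C$ of profiles, let $\mathfrak R_m(T;\mathcal C)$ be the minimax regret of randomized policies that use at most $m$ cuts. The worst case is over the profile, which is revealed to the learner, and over $\theta^\star$ and the feature law.

We consider two classes.

- The class $\mathcal P$ contains all profiles allowed by Assumptions 1 and 2.
- For fixed $0\le\underline s<\bar s\le R^2$, the class $\mathcal G\subset\mathcal P$ contains the profiles $N(c)\sim\mathcal N(0,\Sigma(c))$ with $\Sigma$ known, nonincreasing, and satisfying $\underline sI\preceq\Sigma(c)\preceq\bar sI$.

For $a>0$, define $\tau_a>0$ by $\cosh\tau_a=1+\bar s/a$, and set
$$\gamma_a=\frac1{2\tau_a}\log\frac{a\sinh\tau_a+\underline s\,e^{\tau_a}}{a\sinh\tau_a-\underline s\,e^{-\tau_a}},\qquad \kappa_a=\frac\pi S\sqrt{\frac{2}{a\,\tau_a\tanh\tau_a}}.\tag{3}$$
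Both are continuous in $a$. We write $\gamma=\gamma_{R^2}$ and $\kappa=\kappa_{R^2}$. As $\underline s$ increases from $0$ to $\bar s$, the exponent $\gamma$ increases strictly from $0$ to $1/2$.

## 3 Online Logistic Regression without Payment Cuts

A learner that cannot cut must evaluate a payment before trying it. We first bound the error of such evaluations and then use them in an elimination algorithm.

### 3.1 Estimating the Loss at Higher Payments

A class has *extrapolation error* $e(n)$ if, for each of its profiles and each $(c,\nu)$, some estimator based on $n$ i.i.d. copies of $(\widehat X(0),Y)$ estimates $L(c,\nu)$ with root-mean-square error at most $e(n)$. The estimator may be randomized, and the bound must hold for every admissible $\theta^\star$ and feature law.

**Proposition 1 (Gaussian extrapolation).** *If $\underline s>0$, then $\mathcal G$ has extrapolation error $O(n^{-\gamma'})$ for every $\gamma'<\gamma$. If $\underline s=0$, it has extrapolation error $O(e^{-\kappa'\sqrt{\log n}})$ for every $\kappa'<\kappa$.*

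*Proof sketch.* Assumption 1 supplies two Gaussian weights, one controlling the bias and the other the variance. Between the two weighted spaces, Gaussian convolution is diagonalized by rescaled Hermite functions. About $(\log n)/\tau_{R^2}$ coefficients can be estimated, and the remaining ones determine the error. Appendix B contains the full proof. ∎

**Proposition 2 (General extrapolation).** *For a universal constant $\kappa_\circ>0$, the class $\mathcal P$ has extrapolation error $O(e^{-\kappa_\circ\sqrt{\log n}/(SR)})$.*

Here the characteristic function of an increment may have real zeros. The proof, in Appendix C, divides by it along a complex circle that avoids them.

### 3.2 Cheapest-First Elimination Algorithm

Let $\mathcal A_0$ be the product of $\{0,1/T,\dots,1\}$ and a minimal $(1/T)$-net of the predictor ball. Algorithm 1 always plays a cheapest active action. Since the active set only shrinks, it never cuts the payment.

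> **Algorithm 1: Cheapest-First Elimination**
>
> **Require:** horizon $T$, the profile, estimators with extrapolation error $e(\cdot)$.
>
> Set $\mathcal A\gets\mathcal A_0$ and $M\gets\lceil8\log(|\mathcal A_0|T^2)\rceil$. For $t=1,\dots,T$:
>
> 1. Play an action $(c_t,\nu_t)\in\mathcal A$ with the smallest payment.
> 2. Draw $\xi_{0,c_t}$ and store $(\widehat X_t+\xi_{0,c_t},Y_t)$.
> 3. If $t=Mn$ with $n\in\{1,2,4,\dots\}$, split the stored pairs into $M$ consecutive groups of size $n$. For each action, let $\widehat L$ be the median of its $M$ group estimates. Remove every action with $\widehat L>\min_{\mathcal A}\widehat L+4e(n)$.

**Theorem 3 (Regret bound of Algorithm 1).** *Algorithm 1 satisfies $\mathrm{Reg}_T\lesssim(\log T)^2\big(1+\max_{n\le T}ne(n)\big)$. Consequently,*
$$\mathfrak R_0(T;\mathcal G)\le\begin{cases}T^{1-\gamma+o(1)},&\underline s>0,\\ Te^{-(\kappa-o(1))\sqrt{\log T}},&\underline s=0,\end{cases}\qquad \mathfrak R_0(T;\mathcal P)\le Te^{-(\kappa_\circ-o(1))\sqrt{\log T}/(SR)}.$$

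The proof is in Appendix D. The next result shows that neither $\gamma$ nor $\kappa$ can be improved.

**Theorem 4 (Minimax lower bound without cuts).** *For all fixed $d,S,B,R,\lambda$, and even if $\theta^\star$ is revealed,*
$$\mathfrak R_0(T;\mathcal G)\ge\begin{cases}T^{1-\gamma-o(1)},&\underline s>0,\\ Te^{-(\kappa+o(1))\sqrt{\log T}},&\underline s=0.\end{cases}$$
*In particular, $\mathfrak R_0(T;\mathcal P)\ge Te^{-4.2\sqrt{\log T}/(SR)}$ for all sufficiently large $T$.*

*Proof sketch.* We perturb the feature density by $2\cosh(Sx/2)q(x)$, where $q$ is a weighted Hermite function of degree about $(\log T)/\tau_{R^2}$. The hyperbolic cosine cancels the denominator of the logistic link, so cheap observations miss the perturbation even when labels are available. A complex singularity of $\Lambda$ ensures that the perturbation still changes the value of an upgrade. We price the upgrade between its two possible values. See Appendix E.2. ∎

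**Remark 5.** For $\bar s=R^2$, we have $\kappa\approx4.16/(SR)$. If paying can only halve this variance, the regret exponent is about $0.692$. This already exceeds the exponent $2/3$ that Kim et al. (2026) obtain for an *unknown* profile with unrestricted payments. If paying can divide the variance by ten, the exponent is about $0.920$.

**Remark 6.** Under squared loss, the covariance correction of Merlis et al. (2025) has extrapolation error $O(n^{-1/2})$. Algorithm 1 then achieves $\widetilde O(\sqrt T)$ regret with no cuts. The two losses therefore have the same unrestricted rate but very different rates under irreversible payments.

## 4 Extension to a Fixed Number of Payment Cuts

Fix $m\ge1$, and put $\beta=1/(2-2^{-m})$ and $u_j=\beta(2-2^{1-j})$. Then
$$u_0=0,\qquad u_j=\beta+u_{j-1}/2,\qquad u_{m+1}=1.\tag{4}$$
For the upper bound, it suffices to run the downward elimination of Kim et al. (2026) at the checkpoints $\lceil T^{u_1}\rceil,\dots,\lceil T^{u_m}\rceil$. This schedule comes from batched bandits (Perchet et al., 2016).

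**Theorem 7 (Regret bound with $m$ cuts).** *We have $\mathfrak R_m(T;\mathcal P)=O(T^\beta\sqrt{\log T})$.*

This policy never raises its payment. The next result shows that unlimited raises do not improve the exponent.

**Theorem 8 (Minimax lower bound with $m$ cuts).** *For all fixed $d,S,B,R,\lambda$, and even if $\theta^\star$ is revealed, $\mathfrak R_m(T;\mathcal P)\ge T^{\beta-o(1)}$. The bound already holds for $\mathcal G$ with $\underline s=0$.*

*Proof sketch.* We use $m+2$ widely separated noise levels. Each level except the cheapest can be made optimal by a perturbation that is almost invisible at all cheaper levels. A low-regret learner must test these levels in disjoint time windows, from the most expensive downward, and then move to the cheapest. This takes $m+1$ cuts. See Appendix E.3. ∎

## 5 Conclusion

We showed that the one-sided information flow in paid logistic regression is a property of the problem. Irreversible payments lead to almost linear minimax regret, with exact exponents for Gaussian noise (Theorems 3 and 4). A single cut reduces the regret to $\widetilde O(T^{2/3})$, but no fixed number of cuts gives $\widetilde O(\sqrt T)$ (Theorems 7 and 8).

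The results concern logistic-linear predictors and hard instances that may depend on $T$. Algorithm 1 enumerates a net and is not efficient in high dimension. We leave open the exact constant for $\mathcal P$ and the number of cuts, as a function of $T$, needed for $\widetilde O(\sqrt T)$ regret.

# Appendix

## A Related Work

**Paid features and one-sided feedback.** The closest work is Kim et al. (2026), from which we take the model and downward simulation. Discretizing payments through one-sided Lipschitzness follows Merlis et al. (2025). Neither paper restricts the direction of payments. Zhao and Chen (2019) study bandits in which one-sided feedback is part of the protocol. Here cheap observations do carry information about expensive payments, and the task is to quantify it.

**Constrained action sequences.** Chen (2021) studies bandits with monotone action sequences. The exponents $1/(2-2^{-m})$, and lower bounds based on successive time windows, come from batched and switching-constrained bandits (Perchet et al., 2016; Gao et al., 2019; Simchi-Levi and Xu, 2019). Those constructions perturb each arm separately. This is impossible here, because one feature law determines all the losses. By Remark 6, Theorem 8 is false under squared loss.

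**Errors-in-variables models.** Stefanski (1989) showed that complex singularities obstruct unbiased correction of the logistic score under Gaussian noise. Identity (8) below is the one underlying the conditional scores of Stefanski and Carroll (1987).

**Deconvolution.** Polynomial and $\exp(-\Theta(\sqrt{\log n}))$ rates are known for linear functionals over smoothness classes (Butucea and Comte, 2009; Pensky, 2017). Applied formally, these results give $\underline s/(2\bar s)$ and $\pi/(S\sqrt{\bar s})$, which are the limits of $\gamma$ and $\kappa$ as $R\to\infty$. They cover neither the labels nor the sub-Gaussian constraint, which changes the exponents. Hermite perturbations for Gaussian mixtures appear in Kim (2014) and Polyanskiy and Wu (2021). Belomestny and Goldenshluger (2021) use complex contours to avoid zeros of a characteristic function.

## B Proof of Proposition 1

### B.1 Supporting Lemmas

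Let $H_j$ be the Hermite polynomials, with $\sum_jH_j(x)z^j/j!=e^{2xz-z^2}$. The functions $\psi_j=(2^jj!\sqrt\pi)^{-1/2}H_je^{-x^2/2}$ form an orthonormal basis of $L^2(\mathbb R)$. They satisfy $(x-\partial_x)\psi_{j-1}=\sqrt{2j}\,\psi_j$, and $|\psi_j|\le\pi^{-1/4}$ (Indritz, 1961).

Fix $a>0$, and put $\tau=\tau_a$, $\alpha^2=\coth(\tau)/a$ and $v=ae^{-\tau}\sinh\tau$. For $s\in[0,\bar s]$, define
$$\rho_s^2=\frac{v-e^{-2\tau}s}{v+s},\qquad\alpha_s=\frac{\alpha v}{(v+s)\rho_s},\qquad\delta_s=\frac1{v+s}-\alpha_s^2,\qquad q_j^s(x)=\psi_j(\alpha_sx)e^{-\delta_sx^2/2}.$$
Since $1/v=\alpha^2+1/a$, the case $s=0$ is $q_j(x):=q_j^0(x)=\psi_j(\alpha x)e^{-x^2/(2a)}$.

**Lemma 9 (Gaussian smoothing).** *For $s\in[0,\bar s]$, we have $\rho_s>0$, $\delta_s>0$, and*
$$q_j*\phi_s=\sqrt{v/(v+s)}\;\rho_s^j\,q_j^s.$$
*Moreover, $\rho_{\bar s}=e^{-\tau/2}$, $\delta_{\bar s}=1/(2(a+\bar s))$, and $\rho_{\underline s}=e^{-\gamma_a\tau}$ with $\gamma_a<1/2$.*

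*Proof.* Completing the square and using $2\alpha^2v=1+e^{-2\tau}$ gives
$$\int e^{2\alpha wz-z^2}\phi_v(w)\phi_s(x-w)\,dw=\phi_{v+s}(x)\exp\big(2\alpha_sx\rho_sz-\rho_s^2z^2\big).$$
Comparing coefficients of $z^j$ proves the convolution identity. Since $\bar s=a(\cosh\tau-1)$,
$$v+\bar s=a(1-e^{-\tau})\cosh\tau,\qquad v-e^{-2\tau}\bar s=e^{-\tau}(v+\bar s).$$
We also have
$$\delta_s=\frac{e^{-2\tau}(a\sinh^2\tau-s)}{(v+s)(v-e^{-2\tau}s)}.$$
These formulas give the values at $\bar s$ and positivity on $[0,\bar s]$. The value of $\rho_{\underline s}$ follows from (3), and $\gamma_a<1/2$ because $\rho_s$ is strictly decreasing. ∎

The next lemma is a uniform version of an estimate of Hille (1940).

**Lemma 10.** *Let $f$ be analytic near the strip $|\operatorname{Im}z|\le y$, with $|f(z)|\le Ae^{-b(\operatorname{Re}z)^2}$ there and $b>0$. Then $|\langle f,\psi_j\rangle|\le C(1+j)^{1/4}e^{-y\sqrt{2j}}$, where $C$ depends only on $A,b,y$.*

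*Proof.* We have $(x+\partial_x)^kf(x)=\partial_w^k[e^{xw+w^2/2}f(x+w)]_{w=0}$. By Cauchy's estimate on $|w|=y$, this function has $L^2$ norm at most $Ck!\,y^{-k}$. Integrating by parts $k<j$ times gives
$$|\langle f,\psi_j\rangle|\le Ck!\,\big(y\sqrt{2(j-k)}\big)^{-k}.$$
For large $j$, take $k=\lfloor y\sqrt{2j}\rfloor$, and use Stirling's formula and $(1-k/j)^{-k/2}=O(1)$. Bounded $j$ are covered by Cauchy–Schwarz. ∎

### B.2 The Estimator

A sample mean estimates the second term of (2) with error $O(n^{-1/2})$, so only the first term needs attention. Fix $a>R^2$ and put $V=a+\bar s$. Write $\nu=\|\nu\|_2u$ with $\|u\|_2=1$, and set $U=u^\top X$ and $s=u^\top\Sigma(c)u\ge\underline s$. The target is $\mathbb Ef(U)$, where
$$f(x)=\mathbb E\,\Lambda\big(\|\nu\|_2(x+\sqrt sZ)\big).$$
By adding Gaussian noise to $u^\top\widehat X(0)$, the learner obtains $n$ independent copies of $W=U+\sqrt{\bar s}Z$. The identity $e^{x^2/2}=\mathbb Ee^{xZ}$, Assumption 1 and $a>R^2$ give
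$$\mathbb Ee^{U^2/(2a)}\lesssim1,\qquad\mathbb Ee^{W^2/(2V)}\lesssim1.\tag{5}$$

Define
$$g_j(w)=\frac{\alpha_{\bar s}}\alpha\sqrt{\frac{v+\bar s}v}\;e^{\tau j/2}\,\psi_j(\alpha_{\bar s}w)\,e^{w^2/(4V)}.$$
The function $|g_j|*\phi_{\bar s}$ is bounded by a multiple of $e^{x^2/(2(2a+\bar s))}$. Hence $(g_j*\phi_{\bar s})e^{-x^2/(2a)}\in L^2$, and Fubini's theorem and Lemma 9 give
$$\int(g_j*\phi_{\bar s})\,q_k=\int g_j\,(q_k*\phi_{\bar s})=\alpha^{-1}\mathbf 1\{j=k\}.$$
By completeness, $(g_j*\phi_{\bar s})(x)=\psi_j(\alpha x)e^{x^2/(2a)}$.

Let $b_j=\alpha\int fq_j$. We show below that $\sum_j|b_j|<\infty$, so $f=\sum_jb_j\,(g_j*\phi_{\bar s})$ pointwise. The estimator is the sample mean of $\sum_{j\le K}b_jg_j(W)$, with $K=\lfloor(\log n)/\tau\rfloor$. By (5), its bias is $O(\sum_{j>K}|b_j|)$, and $\mathbb Eg_j(W)^2\lesssim e^{\tau j}$. Its root-mean-square error is therefore at most a constant times
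$$\sum_{j>K}|b_j|+\sum_{j\le K}|b_j|e^{-\tau(K-j)/2}.\tag{6}$$

**Case $\underline s>0$.** Write $f=\tilde f*\phi_{\underline s}$, where $|\tilde f(x)|\lesssim1+|x|$. Lemma 9 gives
$$|b_j|=\alpha\Big|\int\tilde f\,(q_j*\phi_{\underline s})\Big|\lesssim e^{-\gamma_a\tau j}.$$
Since $0<\gamma_a<1/2$, the quantity (6) is $O(n^{-\gamma_a})$. Now let $a\downarrow R^2$.

**Case $\underline s=0$.** The function $\Lambda$ is analytic on $|\operatorname{Im}z|<\pi$ and grows at most linearly on closed substrips. Lemma 10 thus applies to $f(x/\alpha)e^{-x^2/(2a\alpha^2)}$ for every $y<\pi\alpha/S$, uniformly in $(c,\nu)$. Since $y$ is arbitrary in this range, $|b_j|\lesssim e^{-y\sqrt{2j}}$.

Using $\sqrt K-\sqrt j\le\sqrt{K-j}$ in the second sum, (6) is $O((1+\sqrt K)e^{-y\sqrt{2K}})$. Finally, $(\pi\alpha/S)\sqrt{2/\tau}=\kappa_a$. Let $y\uparrow\pi\alpha/S$ and $a\downarrow R^2$. ∎

## C Proof of Proposition 2

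**Lemma 11 (Levin, 1980, Chapter I, Theorem 11).** *Let $\varphi$ be entire with $\varphi(0)=1$, and let $r>0$ and $0<\eta<3e/2$. Outside a family of discs whose radii sum to at most $4\eta r$, every $z$ with $|z|\le r$ satisfies*
$$\log|\varphi(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|w|=2er}|\varphi(w)|.$$

Let $U=\nu^\top\widehat X(c)$, $\zeta=\nu^\top\xi_{0,c}$ and $b=SR$. The learner observes copies of $W=\nu^\top\widehat X(0)\overset d=U+\zeta$. By (2), it suffices to estimate $\mathbb E\Lambda(U)$.

Since $N(c)$ is centered, $\mathbb Ee^{u^\top\xi_{0,c}}\le\mathbb Ee^{u^\top N(0)}$. Thus $\varphi(z)=\mathbb Ee^{iz\zeta}$ is entire, with $|\varphi(z)|\le e^{b^2|z|^2/2}$. For $\Omega\ge1$, apply Lemma 11 with $r=3\Omega$ and $\eta=1/48$. The exceptional discs have total diameter at most $\Omega/2$. Hence there is $r'\in[2\Omega,3\Omega]$ such that $|\varphi|\ge e^{-C_1b^2\Omega^2}$ on $|z|=r'$, with $C_1$ universal.

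For $0<\omega\le\Omega$, put
$$g_\omega(w)=\operatorname{Re}\frac1{2\pi i}\oint_{|z|=r'}\frac{e^{izw}}{\varphi(z)}\,\frac{\omega^2}{z(\omega^2-z^2)}\,dz.$$
By the residue theorem, $\mathbb Eg_\omega(x+\zeta)=1-\cos\omega x$. Moreover, $|g_\omega(w)|\le\omega^2e^{C_1b^2\Omega^2+3\Omega|w|}$.

The function $\Lambda''$ is the logistic density, whose characteristic function is $\pi\omega/\sinh\pi\omega$. Fourier inversion and two integrations give
$$\Lambda(x)=\log2+\int_0^\infty\frac{1-\cos\omega x}{\omega\sinh\pi\omega}\,d\omega.$$
Our estimator is the sample mean of $\log2+\int_0^\Omega\frac{g_\omega(W)}{\omega\sinh\pi\omega}\,d\omega$, which has bias $O(e^{-\pi\Omega})$. Assumption 1 gives $\mathbb Ee^{6\Omega|W|}\le2e^{6SB\Omega+36b^2\Omega^2}$. The standard deviation is therefore $O(n^{-1/2}e^{C_2b^2\Omega^2+3SB\Omega})$, where $C_2=C_1+18$.

For large $n$, take $\Omega=\sqrt{\log n}/(2b\sqrt{C_2})$. The standard deviation is then at most $n^{-1/4+o(1)}$, and the claim holds with $\kappa_\circ=\pi/(2\sqrt{C_2})$. ∎

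## D Proof of Theorems 3 and 7

By (1), the best action in $\mathcal A_0$ is within $O(1/T)$ of the optimum. We use the following standard property of elimination. Suppose all active estimates have error at most $\varepsilon$, and the removal threshold is $2\varepsilon$. Then the best action survives, and every survivor is within $4\varepsilon$ of it.

**Theorem 3.** Given the past, each stored pair has the law of $(\widehat X(0),Y)$, so the stored pairs are i.i.d. By Chebyshev's inequality, a group estimate has error above $2e(n)$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-M/8}$. Hence all medians have error at most $2e(n)$ with probability at least $1-1/T$.

The checkpoint $Mn$ is followed by at most $Mn$ rounds before the next one. Therefore
$$\mathrm{Reg}_T\le O(M)+\sum_{n\in\{1,2,4,\dots\},\ n\le T}8Mn\,e(n).$$
Since $M=O(\log T)$, the first claim follows. Propositions 1 and 2 give the others. ∎

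**Theorem 7.** Play an active action of $\mathcal A_0$ with the largest payment, and eliminate only at times $n_j=\lceil T^{u_j}\rceil$ for $1\le j\le m$. This uses at most $m$ cuts.

Proposition 4 of Kim et al. (2026) states the following for fixed $c,n,\delta$. With probability at least $1-\delta$, if the first $n$ payments are at least $c$, the empirical loss of the observations degraded to $c$ is within $O(\sqrt{(d+\log(1/\delta))/n})$ of $L(c,\nu)$ for all $\nu$.

Take $\delta=T^{-3}$ and a union bound over grid payments and checkpoints. Outside an event of probability $O(T^{-2})$, the elimination property applies with $\varepsilon=O(\sqrt{(\log T)/n_j})$. By (4),
$$\mathrm{Reg}_T\lesssim T^{u_1}+\sum_{j=1}^mT^{u_{j+1}-u_j/2}\sqrt{\log T}\lesssim T^\beta\sqrt{\log T}.\qquad∎$$

## E Proof of Lower Bounds

It suffices to take $d=1$. In higher dimension, put $X$ and $\theta^\star$ on the first axis and use isotropic noise. The other coordinates carry no information, and by Jensen's inequality they cannot reduce the loss.

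### E.1 Hidden Perturbations of the Feature Law

Set $\theta^\star=S$ and $p=\min\{1,\lambda\}/2$. Under the base law $P_0$, let $X=0$ with probability $1-p$, and let $X\sim\mathcal N(0,R^2)$ otherwise. Every symmetric law $P$ with $|dP/dP_0-1|\le1/2$ satisfies Assumption 1, because
$$\mathbb E_Pe^{uX}-1=\mathbb E_P[\cosh(uX)-1]\le\tfrac32p\,(e^{R^2u^2/2}-1).$$

For a signed measure $P$ of $X$, let $P^s$ be the induced measure of $(X+\sqrt sZ,Y)$. Define
$$F(P,s,\nu)=\int\ell(y,\nu w)\,dP^s(w,y),\qquad \mathcal H(s)=\min_{|\nu|\le S}F(P_0,s,\nu).$$
The map $\nu\mapsto F(P_0,s,\nu)$ is strictly convex, with derivative $-\frac12\mathbb E[X\tanh(SX/2)]<0$ at zero. Its minimizer $\nu_s$ therefore lies in $(0,S]$. Since the clean model is well specified, $\nu_0=S$.

Strict Jensen's inequality, applied at the minimizer for the larger variance, shows that $\mathcal H$ is strictly increasing. On $\{X=0\}$ the label is a fair coin, so $(1-p)\log2\le\mathcal H\le\log2$. Hence
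$$0<\mathcal H(s')-\mathcal H(s)\le\lambda/2\qquad(s<s').\tag{7}$$
Finally, define the even function
$$G_s(x)=e^{Sx/2}\Lambda\big(\nu_s(x-Ss/2)\big)+e^{-Sx/2}\Lambda\big(\nu_s(x+Ss/2)\big).$$

**Lemma 12 (Hidden perturbations).** *Fix $0<a<R^2$ and $0\le s<s'\le R^2$. Let $\chi>0$, and let $q$ be even with*
$$|q(x)|\le e^{-x^2/(2a)},\qquad|(q*\phi_{s'})(x)|\le\chi e^{-x^2/(4(a+s'))}.$$
*Put $h(dx)=2\cosh(Sx/2)q(x)\,dx$ and $\Gamma=h-h(\mathbb R)P_0$. There is $\eta_0>0$ such that $P=P_0+\eta\Gamma$ is an admissible feature law whenever $|\eta|\le\eta_0$. Moreover:*

1. *For $r\in[0,R^2]$, $\ \mathrm{KL}(P_0^r\|P^r)\lesssim\eta^2$ and $\sup_{|\nu|\le S}|F(\Gamma,r,\nu)|\lesssim1$.*
2. *For $r\in[s',R^2]$, $\ \mathrm{KL}(P_0^r\|P^r)\lesssim\eta^2\chi^2$ and $\sup_{|\nu|\le S}|F(\Gamma,r,\nu)|\lesssim\chi$.*
3. *$F(\Gamma,s,\nu_s)=e^{-S^2s/8}\int G_s\,(q*\phi_s)+O(\chi)$.*

*Neither $\eta_0$ nor the implied constants depend on $q$ or $\chi$.*

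*Proof.* The measure $\Gamma$ is symmetric and has mass zero. Since $a<R^2$, we have $|d\Gamma/dP_0|\lesssim1$. Choose $\eta_0$ so that $|dP/dP_0-1|\le1/2$.

Let $\|\Gamma\|_r$ be the $L^2(P_0^r)$ norm of $d\Gamma^r/dP_0^r$. Adding noise replaces this ratio by a conditional expectation, so $\|\Gamma\|_r$ is nonincreasing in $r$. Bounding KL by the chi-square divergence, and using Cauchy–Schwarz, gives
$$\mathrm{KL}(P_0^r\|P^r)\le2\eta^2\|\Gamma\|_r^2,\qquad|F(\Gamma,r,\nu)|\lesssim\|\Gamma\|_r.$$
Part 1 follows.

For a label $y$, put $b=S(y-\frac12)$. Since $2\cosh(Sx/2)\,\mathbb P(Y=y\mid X=x)=e^{bx}$, the density of $h^r$ at $(w,y)$ is
$$\big((e^{b\,\cdot}q)*\phi_r\big)(w)=e^{bw+b^2r/2}(q*\phi_r)(w+br).\tag{8}$$
At $r=s'$, its absolute value is $O(\chi e^{C|w|-w^2/(4(a+s'))})$.

Next, use $\mu(z)\ge e^{-|z|}/2$ and apply Jensen's inequality to the Gaussian component of $P_0$. The density of $P_0^{s'}$ is then at least $\frac p2\phi_{R^2+s'}(w)e^{-S(|w|+R)}$. Because $a<R^2$, these two bounds give $\|h\|_{s'}\lesssim\chi$. Thus $|h(\mathbb R)|\lesssim\chi$ and $\|\Gamma\|_{s'}\lesssim\chi$, which proves part 2.

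For part 3, write $\ell(y,z)=\Lambda(z)-(y-\frac12)z$. The integral of $(y-\frac12)w$ against $h^r$ does not depend on $r$, and it is $O(\chi)$ at $r=s'$. The term $h(\mathbb R)P_0$ also contributes $O(\chi)$. It remains to integrate $\Lambda(\nu_sw)$ against (8) at $r=s$. Substituting $x=w+bs$ and summing over $y$ gives the stated main term. ∎

The next lemma shows that the main term is not too small for suitable oscillating perturbations.

**Lemma 13 (Response to oscillations).** *Fix $s\ge0$ and $b>0$, and let $I(\omega)=\int G_s(x)e^{-x^2/(2b)}\cos(\omega x)\,dx$. For every sufficiently large $\omega_0$, some $\omega\in[\omega_0,\omega_0+C]$ satisfies*
$$|I(\omega)|\gtrsim\omega^{-2}e^{-\pi\omega/\nu_s}.$$

*Proof.* Put $x_0=Ss/2$, $y_0=\pi/\nu_s$ and $E(z)=e^{Sz/2-z^2/(2b)}$. By symmetry,
$$I(\omega)=2\operatorname{Re}\int E(x)\Lambda(\nu_s(x-x_0))e^{i\omega x}\,dx.$$
In the strip $0\le\operatorname{Im}z\le2y_0$, the function $\cosh(\nu_s(z-x_0)/2)$ has exactly one zero. It is simple and lies at $x_0+iy_0$. Slit the strip from this point to $x_0+2iy_0$. The logarithm extends analytically to the slit strip, grows at most linearly at infinity, and jumps by $2\pi i$ across the slit.

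Move the contour to $\operatorname{Im}z=2y_0$, going around the slit. The logarithmic singularity is integrable, so we obtain, with a fixed sign,
$$I(\omega)=\pm4\pi E(x_0)\int_{y_0}^{2y_0}e^{y^2/(2b)-\omega y}\cos\big(x_0\omega+(S/2-x_0/b)y\big)\,dy+O(e^{-2y_0\omega}).$$

If $s>0$, restrict $\omega$ to the progression of step $2\pi/x_0$ on which the cosine equals $\cos((S/2-x_0/b)(y-y_0))$. The integral is then asymptotic to a positive multiple of $\omega^{-1}e^{-y_0\omega}$.

If $s=0$, then $\nu_s=S$ and the cosine equals $-\sin(S(y-y_0)/2)$. The integral is then asymptotic to a negative multiple of $\omega^{-2}e^{-y_0\omega}$. ∎

### E.2 Proof of Theorem 4: No Cuts

Fix $a<R^2$ and $\epsilon>0$ with $(1+2\epsilon)\gamma_a<1/2$. We use the notation of Appendix B.1, with $s=\underline s$ and $k=(\log T)/\tau$.

**Choosing the degree.** Let $J_j=\int G_sq_j^s$. Since $\delta_s>0$, the function $G_se^{-\delta_sx^2/2}$ belongs to $L^2$, so $\sum_jJ_j^2<\infty$. By parity, $J_j=0$ for odd $j$. For $u>0$, the Hermite generating function gives
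$$\psi_0(x)e^{i\sqrt{2u}\,x}=\sum_ji^j\sqrt{e^{-u}u^j/j!}\;\psi_j(x).$$
Taking $b=v+s$ in Lemma 13 and $\omega=\alpha_s\sqrt{2u}$, it follows that
$$\pi^{-1/4}I(\omega)=\sum_ji^j\sqrt{e^{-u}u^j/j!}\;J_j.$$

Choose $\omega=\alpha_s\sqrt{2(1+\epsilon)k}+O(1)$ according to Lemma 13, so that $u=(1+\epsilon)k+O(\sqrt k)$. By Cauchy–Schwarz and the Poisson Chernoff bound, the indices outside $[k,(1+2\epsilon)k]$ contribute $O(e^{-k/C})$. In contrast, $|I(\omega)|\ge e^{-O(\sqrt k)}$. Hence some even $j\in[k,(1+2\epsilon)k]$ satisfies
$$|J_j|\gtrsim k^{-2}e^{-\pi\omega/\nu_s}.$$

**The two instances.** By Lemma 9, we may apply Lemma 12 with $q=q_j$, $s'=\bar s$ and $\chi=T^{-1/2}$. Put $D=|F(\Gamma,s,\nu_s)|$. Part 3 gives $D\ge\rho_s^j|J_j|/C-CT^{-1/2}$, and so
$$D\ge\begin{cases}T^{-(1+2\epsilon)\gamma_a-o(1)},&\underline s>0,\\ \exp\big(-(\sqrt{1+\epsilon}\,\kappa_a+o(1))\sqrt{\log T}\big),&\underline s=0.\end{cases}\tag{9}$$
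In both cases, $T^{-1/2}=o(D)$.

Let $P_1=P_0\pm\eta\Gamma$, with the sign that lowers $F(\cdot,s,\nu_s)$, and put $\Delta=\eta D/3$. By parts 1 and 2, a small constant $\eta>0$ ensures
$$\Delta\le\lambda/2,\qquad T\,\mathrm{KL}(P_0^{\bar s}\|P_1^{\bar s})\le1/2.$$
Use noise variance $\bar s$ for $c<c^\circ$ and $\underline s$ for $c\ge c^\circ$, where $\lambda c^\circ=\mathcal H(\bar s)-\mathcal H(\underline s)+\Delta$. By (7), $c^\circ\in(0,1]$.

Under $P_0$, the best losses in the cheap and expensive regions are $\mathcal H(\bar s)$ and $\mathcal H(\bar s)+\Delta$. Under $P_1$ and for large $T$, the best cheap loss is at least $\mathcal H(\bar s)-\Delta$ by part 2, while the best expensive loss is at most $\mathcal H(\bar s)-2\Delta$. In either instance, a round in the wrong region costs at least $\Delta$.

**Testing.** Let $A$ be the event that $c_t\ge c^\circ$ for some $t\le\lceil T/2\rceil$. All observations before the first such round have noise variance $\bar s$. Thus $A$ is a function of the learner's randomness and at most $T$ i.i.d. cheap observations. Pinsker's inequality gives $\mathbb P_0(A)+\mathbb P_1(A^c)\ge1/2$.

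On $A$, a policy without cuts spends at least $T/2$ rounds in the expensive region. On $A^c$, it spends at least $T/2$ rounds in the cheap region. Its regret is therefore at least $\Delta T/8$ in one of the instances. Combine this with (9), and let $\epsilon\downarrow0$ and $a\uparrow R^2$.

For the claim about $\mathcal P$, take $\underline s=0$ and $\bar s=R^2$. Then $\tau_{R^2}=\log(2+\sqrt3)$ and $\kappa<4.2/(SR)$. ∎

### E.3 Proof of Theorem 8: At Most $m$ Cuts

Fix $0<\epsilon<2^{-m-3}$ and $a=R^2/2$, and write $\sigma(s)=as/(a+s)$. Choose $0<s_1<\dots<s_{m+2}=\bar s$ so that $\sigma(s_j)=\frac\epsilon2\sigma(s_{j+1})$. Put $\Delta_{m+2}=0$, and for $1\le j\le m+1$ put
$$\Delta_j=T^{-u_{j-1}/2-3\epsilon},\qquad\eta_j=T^{-u_{j-1}/2-\epsilon}.$$

**The profile.** Define $c^{(j)}$ by $\lambda c^{(j)}=\mathcal H(\bar s)-\mathcal H(s_j)+\Delta_j$. For large $T$, (7) gives $1\ge c^{(1)}>\dots>c^{(m+2)}=0$. Level $1$ is the interval $[c^{(1)},1]$, and level $j\ge2$ is $[c^{(j)},c^{(j-1)})$. Level $j$ has noise variance $s_j$. Under $P_0$, its best loss is $\mathcal H(\bar s)+\Delta_j$.

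**The alternatives.** Fix $j\le m+1$. For $q(x)=e^{-x^2/(2a)}\cos\omega x$, a Gaussian integral gives
$$(q*\phi_s)(x)=\sqrt{\frac a{a+s}}\;e^{-\sigma(s)\omega^2/2}\,e^{-x^2/(2(a+s))}\cos\frac{a\omega x}{a+s}.$$
Choose $\omega\ge\sqrt{2(\log T)/\sigma(s_{j+1})}$, within $O(1)$ of this value, so that the bound of Lemma 13 holds at frequency $a\omega/(a+s_j)$ with $s=s_j$ and $b=a+s_j$. Lemma 12 then applies with $s=s_j$, $s'=s_{j+1}$ and $\chi=1/T$. It gives a measure $\Gamma_j$ with
$$|F(\Gamma_j,s_j,\nu_{s_j})|\ge e^{-\sigma(s_j)\omega^2/2-O(\omega)}-C/T\ge T^{-\epsilon/2-o(1)}.$$

Let $P_j=P_0\pm\eta_j\Gamma_j$, with the sign that lowers this loss. For large $T$, passing from $P_0$ to $P_j$ has the following effects.

- At level $j$, the best loss falls by at least $3\Delta_j$.
- At a level $i<j$, it changes by $O(\eta_j)=o(\Delta_i)$, since $u_{j-1}-u_{j-2}\ge2^{-m}>4\epsilon$.
- At a level $i>j$, it changes by $O(1/T)=o(\Delta_j)$.

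Thus, under $P_j$, every round outside level $j$ costs at least $\Delta_j$. The KL divergence per observation is $O(\eta_j^2)$ at levels $i\le j$ and $O(T^{-2})$ at levels $i>j$.

**Forcing the cuts.** Suppose a policy has regret at most $T^{\beta-4\epsilon}$ under each of $P_0,\dots,P_{m+1}$. Let $t_j=\lfloor T^{u_j}/2\rfloor$ for $0\le j\le m+1$, and let $t_{m+2}=T$. Let $A_j$ be the event that level $j$ is used during $(t_{j-1},t_j]$, and let $n(i)$ be the total number of rounds at level $i$.

By (4), $\Delta_jT^{u_j}=T^{\beta-3\epsilon}$. The regret bound therefore implies, for $i,j\le m+1$,
$$\mathbb E_0\,n(i)\le T^{u_i-\epsilon},\qquad\mathbb P_j(A_j^c)=O(T^{-\epsilon}),\qquad\mathbb P_0(A_{m+2}^c)=O(T^{-\epsilon}).$$

Fix $j\le m+1$. Stop the interaction when level $j$ is first selected in $(t_{j-1},t_j]$, before that round's observation, or at time $t_j$ if this never happens. The stopped transcript determines $A_j$ and contains at most $t_{j-1}$ observations from level $j$. By the chain rule, the KL divergence between its laws under $P_0$ and $P_j$ is at most
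$$C\eta_j^2\Big(t_{j-1}+\sum_{i<j}\mathbb E_0\,n(i)\Big)+\frac CT=O(T^{-2\epsilon}).$$
Pinsker's inequality now gives $\mathbb P_0(A_j^c)=O(T^{-\epsilon})$.

For large $T$, the events $A_1,\dots,A_{m+2}$ therefore occur together with positive probability under $P_0$. On their intersection, the policy visits $m+2$ strictly decreasing payments in chronological order, which requires at least $m+1$ cuts. Every policy with at most $m$ cuts thus has regret above $T^{\beta-4\epsilon}$ on one of these instances. Since $\epsilon$ can be taken arbitrarily small, the theorem follows. ∎
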